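# Blind multichannel deconvolution with many sources: a sharp uniqueness threshold for the convolutive canonical polyadic decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the convolutive Canonical Polyadic Decomposition (CPD), $R$ sources pass through filters whose $L$ taps are rank-one $I\times J$ matrices, and $K$ snapshots are observed. Let $L\ge2$ and $3\le I\le J$. We prove that the decomposition is generically unique if and only if $R(K+L(I+J)-2)<IJK$, in each of three cases: (i) $R=IJ-1$; (ii) $J\le\beta I$ and $R\ge(1-\varepsilon)IJ-1$; (iii) $J\le\beta I$ and $K\ge L(I+J)/\varepsilon$. Here $\beta\ge1$ is arbitrary and $\varepsilon>0$ depends only on $\beta$. In these cases the record length is smaller, by a factor of order $I$, than the one required by the condition of Sørensen, Van Eeghem and De Lathauwer. For arbitrary $J/I$ we give an explicit sufficient record length, which is optimal up to an absolute constant when $IJ/2\le R<IJ$. The results concern generic complex parameters and noiseless data.**

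***Index Terms*—tensor, canonical polyadic decomposition, block-Toeplitz matrix, convolutive mixtures, generic uniqueness, minimal indices.**

## I. Introduction

The convolutive CPD describes $K$ observed vectors $\mathbf x_k\in\mathbb C^{IJ}$ as

$$\mathbf x_k=\sum_{r=1}^R\sum_{l=0}^{L-1}(\mathbf a_{r,l}\otimes\mathbf b_{r,l})\,s_r(k-l),\qquad k=1,\dots,K, \tag{1}$$

with $\mathbf a_{r,l}\in\mathbb C^I$ and $\mathbf b_{r,l}\in\mathbb C^J$. Equivalently, $\mathbf X=(\mathbf A\odot\mathbf B)\mathbf S_{\rm BT}^T$, where $\odot$ is the Khatri–Rao product and $\mathbf S_{\rm BT}$ is block-Toeplitz. We ask how many snapshots are needed to determine the filters and the sources.

Uniqueness results for the ordinary CPD ignore the Toeplitz structure and cannot go beyond $LR\le IJ$. Sørensen, Van Eeghem and De Lathauwer [1, Proposition III.1] use both structures. They first compute a block-Toeplitz factorization, as in [2], and then remove the remaining ambiguity by a coupled CPD. This gives a deterministic condition and an algebraic algorithm. With smoothing parameter $m\ge1$, their rank conditions require $m(IJ-R)\ge(L-1)R$ and $K\ge(L+m)R$. Hence they require

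$$K\ \ge\ \frac{R}{IJ-R}\,(LIJ-R). \tag{2}$$

Related results concern other models. Data-length conditions for one source are given in [3], and optimal sample complexities for a single convolution with subspace or sparsity constraints in [4], [5]. The block-Hankel decompositions in [6] arise from statistically independent sources. The generic criterion in [7] applies to factorizations in which one factor has full column rank. A general geometric route to uniqueness is provided by [8], [9]. It assumes an irreducible group representation, whereas the data space of (1) is reducible under $GL_I\times GL_J$ for $K>1$. Its bound would also stop about $K+L(I+J)$ sources short of the parameter count.

Our main contribution, Theorem IV.2, is that in the three cases listed in the abstract, (1) is generically unique if and only if

$$R\,\big(K+L(I+J)-2\big)<IJK. \tag{3}$$

This says that there are strictly more observations than unknowns. Thus the factor $LIJ-R$ in (2) is replaced by $L(I+J)-2$, and not one further snapshot can be removed. Our second contribution, Proposition IV.1, is an explicit condition without a restriction on $J/I$. Unlike [1], we obtain generic statements and no algorithm.

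The proof does not deconvolve first. It sorts alternative channels by the rank that they add to the true polynomial channel matrix, and bounds the dimension of each class. Polynomial subspaces are a classical tool in blind identification [10]. The main new ingredient is a bound on the intersections of an arbitrary subspace with the tangent spaces at the filters. In coding theory, bounds of this kind define subspace designs [11].

Section II collects the prerequisites. Section III reduces uniqueness to an intersection bound and proves such bounds. Section IV derives the uniqueness conditions and compares them with (2). Section V concludes.

*Notation:* Throughout, $L\ge2$ and $3\le I\le J$. We put

$$n=IJ,\quad d=L-1,\quad c=n-R,\quad q=I+J-1,\quad e=Lq-1,\quad w=cK-Rd .$$

Then $e+d=L(I+J)-2$, and (3) reads $w>Re$. We identify $V=\mathbb C^I\otimes\mathbb C^J$ with the $I\times J$ matrices. The polynomials of degree less than $k$ with coefficients in $V$ form the space $V_k$. For $U\subset V_k$, $\operatorname{rk}U$ is the dimension of the span of $U$ over the field $\mathbb C(z)$. We write $x_+=\max(x,0)$. A property is *generic* if it holds on a nonempty Zariski open set. It then holds with probability one for continuously distributed parameters.

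## II. Algebraic Prerequisites

### A. Convolutive CPD

*1) Polynomial representation:* The $r$th *filter* is $\mathbf h_r(z)=\sum_l z^l\,\mathbf a_{r,l}\otimes\mathbf b_{r,l}$. The *channel* is $\mathbf H=[\mathbf h_1,\dots,\mathbf h_R]$. The source samples form a vector $\mathbf s\in\mathbb C^{R(K+d)}$, and $\mathbf H*\mathbf s$ denotes the output (1).

The filters form an irreducible cone $\mathcal H$ of dimension $e+1$ that spans $V_L$. The tangent space to the rank-one matrices at $\mathbf a\otimes\mathbf b\neq\mathbf 0$ is

$$T(\mathbf a\otimes\mathbf b)=\mathbf a\otimes\mathbb C^J+\mathbb C^I\otimes\mathbf b,$$

of dimension $q$. At a filter $\mathbf h$ with nonzero taps $\mathbf m_l$, the cone $\mathcal H$ is smooth with tangent space $T(\mathbf h)=\bigoplus_l z^lT(\mathbf m_l)$. Channels up to column scaling form the variety $(\mathbb P\mathcal H)^R$, of dimension $Re$.

*2) Uniqueness:* We call (1) *unique* if every decomposition of the same data with $R$ terms, zero terms allowed, arises from it by permuting the sources and by scalings $(\mathbf h_r,s_r)\mapsto(\gamma_r\mathbf h_r,s_r/\gamma_r)$. The parameters with this property form a constructible set. Hence (1) is either generically unique or generically nonunique.

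Generic uniqueness for $R$ sources implies it for $R-1$, because the same term can be added to two inequivalent decompositions. Up to scaling there are $R(K+d+e)$ parameters. Hence generic uniqueness fails if $w<Re$, and in particular if $R\ge n$. We may therefore assume $1\le R<n$.

**Lemma II.1** (trisecant lemma [12], see also [7])**.** *Let an irreducible algebraic cone of dimension $k$ span $\mathbb C^D$, and let $R\le D-k$. Then the span of $R$ generic points of the cone meets the cone only in the multiples of these points.*

The lemma applies to $\mathcal H$, since

$$nL-(e+1)=L(I-1)(J-1)\ge n-1\ge R. \tag{4}$$

### B. Minimal indices

Let $F$ be a subspace of $\mathbb C(z)^n$. Its $j$th *minimal index* $d_j$ is the least integer such that $F$ contains $j$ polynomial vectors of degree at most $d_j$ that are independent over $\mathbb C(z)$. Thus the $j$th index of a subspace of $F$ is at least $d_j$. We write $F^\perp$ for the orthogonal space with respect to $\mathbf p^T\mathbf h$.

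**Lemma II.2** (Forney [13])**.**

1. *$\dim(F\cap V_k)=\sum_j(k-d_j)_+$ for all $k\ge0$.*
2. *The indices of $F$ and those of $F^\perp$ have the same sum.*
3. *Suppose that a polynomial matrix of degree $d$ has full column rank at every $z\in\mathbb C$, and that its coefficient of $z^d$ has full column rank. Then all indices of its column space equal $d$.*

Let $\mathbf H^\perp$ be the orthogonal space of the columns of $\mathbf H$, and let $W(\mathbf H)=\mathbf H^\perp\cap V_K$. Identify $\mathbf p(z)=\sum_k\mathbf p_kz^{K-k}$ with the functional $\sum_k\mathbf p_k^T\mathbf x_k$. The coefficient of $s_r(j)$ in this functional is the coefficient of $z^{K-j}$ in $\mathbf p^T\mathbf h_r$. Hence $W(\mathbf H)$ is the annihilator of the space of outputs of $\mathbf H$.

### C. Balanced channels

We call $\mathbf H$ *balanced* if it satisfies the hypotheses of Lemma II.2(3) and the indices $\mu_1\le\dots\le\mu_c$ of $\mathbf H^\perp$ lie between $\mu_-=d\lfloor R/c\rfloor$ and $\mu_+=d\lceil R/c\rceil$. In that case $\sum_j\mu_j=Rd$. If also $K\ge\mu_+$, then $\dim W(\mathbf H)=w$. The map $\mathbf s\mapsto\mathbf H*\mathbf s$ then has rank $nK-w=R(K+d)$, so it is injective.

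The generic indices of unstructured polynomial matrices are known [14]. For rank-one taps we need the following statement.

**Lemma II.3.** *The balanced channels form a nonempty Zariski open subset of $\mathcal H^R$. Moreover, let $R\ge3c$ and let $\mathbf v_1,\dots,\mathbf v_4$ be independent rank-one matrices. Then the filters*

$$\mathbf h_i=(1+z+\dots+z^{d-1})\,\mathbf v_i+z^d\,\mathbf v_{i+1} \tag{5}$$

*for $i=1,2,3$, together with generic $\mathbf h_4,\dots,\mathbf h_R$, form a balanced channel.*

*Proof.* The rank hypotheses say that the homogenized matrix has full column rank on the whole projective line. This is an open condition. By Lemma II.2, the index bounds are then equivalent to $\mathbf H^\perp\cap V_{\mu_-}=0$ and $\dim(\mathbf H^\perp\cap V_{\mu_+})\le c\mu_+-Rd$. These conditions are open as well.

It remains to give an example. Split a basis of $V$ consisting of rank-one matrices into $c$ chains. Let each chain have $\lfloor R/c\rfloor$ or $\lceil R/c\rceil$ consecutive pairs, with $R$ pairs in all. Assign the filter (5) to each pair. In this basis $\mathbf H$ is block diagonal, and a chain with $k$ pairs gives a bidiagonal $(k+1)\times k$ block.

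The two polynomials in (5) have no common root, so each block satisfies Lemma II.2(3). Its orthogonal space is one-dimensional, with index $kd$. Hence $\mathbf H$ is balanced. For the second claim, let one chain begin with $\mathbf v_1,\dots,\mathbf v_4$. ∎

## III. Alternative decompositions and tangent spaces

### A. Uniqueness reduces to an intersection bound

For $1\le f\le c$, put

$$g=c-f,\qquad w_f=\frac fc\,(w-dg),\qquad y_f=\frac fc\,(nL-R+dg).$$

For a subspace $U\subset V_L$ containing $\mathbf h_r$, put $\Phi_r=\dim(U\cap T(\mathbf h_r))-1$. Then $0\le\Phi_r\le e$.

Call a nonempty Zariski open set $\mathcal O\subset(\mathbb P\mathcal H)^R$ *admissible* if each of its channels is balanced, has nonzero taps, and satisfies

$$fe+\sum_{r\notin S}\Phi_r<w_f. \tag{6}$$

Here (6) is required for all $1\le f<c$, all sets $S$ of $f$ source indices, and all subspaces $U\subset V_L$ with

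$$\mathbf h_1,\dots,\mathbf h_R\in U,\qquad \operatorname{rk}U\le n-g,\qquad\dim U\le R+y_f. \tag{7}$$

For $c=1$, condition (6) is void.

**Lemma III.1.** *Let $K\ge\mu_+$, let $\mathcal O$ be admissible, and fix $\mathbf H\in\mathcal O$. For generic $\mathbf s$, consider the channels $\mathbf H'\in\mathcal O$ that can produce $\mathbf H*\mathbf s$ and have a column outside the complex span of $\mathbf h_1,\dots,\mathbf h_R$. There are none if $w>Re$, and finitely many if $w=Re$.*

*Proof.* Let $Y_f$ be the locally closed set of $\mathbf H'\in\mathcal O$ for which the column space $F$ of $[\mathbf H,\mathbf H']$ over $\mathbb C(z)$ has dimension $R+f$. If $f=0$, then $F\cap V_L$ is the complex span of the $\mathbf h_r$, by Lemma II.2. So let $f\ge1$.

*Step 1: Conditions on the sources.* Let $\mu'_1\le\dots\le\mu'_g$ be the indices of $F^\perp\subset\mathbf H^\perp$, so that $\mu'_j\ge\mu_j$. Since $\mu_+-\mu_-\le d$,

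$$c\sum_{j\le g}\mu_j-gRd=\sum_{j\le g<i}(\mu_j-\mu_i)\ge-dfg. \tag{8}$$

Consequently,

$$\dim\big(W(\mathbf H)\cap W(\mathbf H')\big)=\sum_{j\le g}(K-\mu'_j)_+\le\sum_{j\le g}(K-\mu_j)\le\frac gc\,(w+df)=w-w_f.$$

The channel $\mathbf H'$ can produce $\mathbf H*\mathbf s$ exactly when $W(\mathbf H')$ annihilates this output. As $\dim W(\mathbf H')=w$, this imposes at least $w_f$ independent linear conditions on $\mathbf s$.

*Step 2: Dimension of $Y_f$.* Let $f<c$ and $U=F\cap V_L$. The indices of $F$ are at most $d$, because $F$ is spanned by vectors of degree at most $d$. Lemma II.2 and (8) give

$$\dim U=(R+f)L-\sum_j\mu'_j\le(R+f)L-\frac gc\,(Rd-df)=R+y_f.$$

Thus $U$ satisfies (7) for the channel $\mathbf H'$.

Choose a set $S$ of $f$ columns of $\mathbf H'$ that span $F$ together with $\mathbf H$. Project $Y_f$ onto these columns. The target has dimension $fe$. On the fiber through $\mathbf H'$ the spaces $F$ and $U$ are constant, so each other column stays in $\mathbb P(\mathcal H\cap U)$. This set has local dimension at most $\dim(U\cap T(\mathbf h'_r))-1$ at $\mathbf h'_r$. By (6), $Y_f$ has local dimension less than $w_f$ at every point.

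*Step 3: Conclusion.* For $f<c$, the compatible pairs $(\mathbf H',\mathbf s)$ with $\mathbf H'\in Y_f$ form a set of dimension less than $R(K+d)$. A generic $\mathbf s$ occurs in no such pair. For $f=c$ the dimension is at most $R(K+d)+Re-w$. Both claims follow. ∎

**Proposition III.2.** *If $K\ge\mu_+$, $w>Re$, and an admissible set exists, then (1) is generically unique.*

*Proof.* Let $(\mathbf H,\mathbf s)$ be generic. By Lemmas III.1 and II.1, a channel in $\mathcal O$ that produces $\mathbf H*\mathbf s$ equals $\mathbf H$ up to permutation and scaling. By injectivity, the sources agree accordingly.

In particular, the closure of the set of all outputs, which is irreducible, has dimension $R(e+K+d)$. The channels outside $\mathcal O$ form a set of dimension less than $Re$. Their outputs form a set of dimension less than $R(e+K+d)$, which a generic output avoids. Finally, a zero filter can always be replaced by a nonzero filter with a zero source. All alternative decompositions are thus covered. ∎

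### B. Intersection bounds for one tap

Let $\mathbf m_r=\mathbf a_r\otimes\mathbf b_r$ be finitely many generic rank-one matrices. Write $T_r=T(\mathbf m_r)$ and $T_S=\sum_{r\in S}T_r$. We use three generic properties.

- **(P1)** Any $I$ or fewer of the $\mathbf a_r$ are independent, and so are any $J$ or fewer of the $\mathbf b_r$. Hence $V/T_S\cong\mathbb C^{I-k}\otimes\mathbb C^{J-k}$ when $|S|=k\le I$.
- **(P2)** For such $S$, any $j$ of the $\mathbf m_r$ with $r\notin S$ span a subspace of dimension $\min(j,(I-k)(J-k))$ in $V/T_S$.
- **(P3)** A nonzero bilinear form of rank at most two vanishes at no more than $2(I+J)$ of the pairs $(\mathbf a_r,\mathbf b_r)$.

Property (P2) holds because the images of these points are generic rank-one matrices. Property (P3) holds because such forms depend on at most $2(I+J)$ parameters, while each zero imposes one condition on a separate pair.

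Fix index sets $\Omega$ and $\Lambda$, of sizes $\omega<n$ and $N$. Let $U\subset V$ be *any* subspace that contains $\mathbf m_r$ for all $r\in\Omega$. It may depend on all the points. Put

$$y=\dim U-\omega,\qquad u=n-\dim U,\qquad\phi_r=\dim(U\cap T_r)-\mathbb 1_{r\in\Omega}\ \ge0 .$$

A bar denotes the average over $r\in\Lambda$. We also put

$$E_{rr'}=\operatorname{span}(\mathbf a_r\otimes\mathbf b_{r'},\ \mathbf a_{r'}\otimes\mathbf b_r)\subset T_r\cap T_{r'}.$$

We bound $\bar\phi$ in two ways. The first is effective for small $y$, and the second for large $y$.

**Lemma III.3.** *Let $m$ be an integer with $1\le m\le I$ and $(I-m)(J-m)\ge\omega$.*

1. *Every set $S$ of $m$ indices satisfies $\sum_{r\in S}\phi_r\le2y$.*
2. *If $2y\le m(I-m)$ and $N>3m$, then*
$$\bar\phi\le\frac ym\left(\frac{N-2m}{N-3m}+\frac{2m}N\right).$$

*Proof.* For $r\in S$, let $\psi_r=\dim\big(U\cap\sum_{r'\in S\setminus\{r\}}E_{rr'}\big)$. The sum lies in $T_r$ and does not contain $\mathbf m_r$, so $\psi_r\le\phi_r$.

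Extend the $\mathbf a_r$ and the $\mathbf b_r$, $r\in S$, to bases. In the product basis, each $T_r$ with $r\in S$ is a coordinate subspace. The basis elements $\mathbf a_r\otimes\mathbf b_{r'}$ with distinct $r,r'\in S$ lie in two of these subspaces, and we order them last. Every other basis element lies in at most one.

An echelon basis of $U\cap T_r$ has exactly $\psi_r$ pivots in the last group. All its pivots are also pivots of $U\cap T_S$. Hence

$$\dim(U\cap T_S)\ge\sum_{r\in S}\big(\dim(U\cap T_r)-\psi_r/2\big).$$

By (P2), $\dim U\ge\dim(U\cap T_S)+|\Omega\setminus S|$. Therefore

$$y\ge\sum_{r\in S}(\phi_r-\psi_r/2), \tag{9}$$

which proves the first claim.

For the second claim, call $r\in\Lambda$ *light* if $\phi_r\le I-m$. By the first claim, fewer than $m$ indices are not light, and their $\phi_r$ sum to at most $2y$. Let $S$ be a uniformly random set of $m$ light indices. Condition on $r\in S$ and draw the other elements one at a time.

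Suppose that $k\le m-2$ of them have been drawn, and let $E$ be the sum of their planes $E_{rr'}$. The next index $r'$ increases $\dim(U\cap E)$ by at most two. It gives an increase only if $E_{rr'}$ meets $(U\cap T_r)+E$ nontrivially.

At most $\phi_r$ remaining indices have this property. Indeed, suppose that $\phi_r+1$ had it. Since $k+\phi_r+1\le I-1$, (P1) would give $\phi_r+1$ vectors of $(U\cap T_r)+E$ that are independent modulo $E+\mathbb C\mathbf m_r$. But the image of $U\cap T_r$ in this quotient has dimension at most $\phi_r$.

Each draw has at least $N-2m$ candidates. The conditional expectation of $\psi_r$ is therefore at most $2m\phi_r/(N-2m)$. Taking expectations in (9) gives

$$y\ge\frac mN\Big(1-\frac m{N-2m}\Big)\sum_{r\text{ light}}\phi_r .$$

Adding the contribution of the other indices finishes the proof. ∎

Define the real number $t\in(0,I]$ by $(I-t)(J-t)=\omega$.

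**Lemma III.4.** *Let $I\ge100$, $N\ge n/2$ and $u\ge1$, and put $\zeta=4/\sqrt I$. There is an integer $\tau$ with $1\le\tau\le t+\sqrt I+1$ such that*

$$q-\bar\phi\ \ge\ (1-2\zeta)\Big(\frac u\tau+\tau-1\Big).$$

*Proof.* For a space $P$ of linear functionals on $V$, let $\rho_r(P)$ be the dimension of its restriction to $T_r$. We start from the annihilator $P_0$ of $U$. It has dimension $u$, and $\bar\rho(P_0)\le q-\bar\phi$.

A *step* chooses $r'\in\Lambda$ and replaces $P$ by the subspace $P'$ of functionals that vanish on $T_{r'}$. This lowers the dimension by $\rho_{r'}(P)$. We claim that, if $\dim P\ge2$, some $r'$ satisfies

$$\rho_{r'}(P)\le(1+\zeta)\bar\rho(P),\qquad\bar\rho(P')\le\bar\rho(P)-2(1-2\zeta). \tag{10}$$

Take independent $p_1,p_2\in P$, viewed as bilinear forms, and put

$$\Delta(\mathbf a,\mathbf b;\mathbf a',\mathbf b')=p_1(\mathbf a,\mathbf b')\,p_2(\mathbf a',\mathbf b)-p_2(\mathbf a,\mathbf b')\,p_1(\mathbf a',\mathbf b).$$

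This polynomial is nonzero. When either pair is fixed, it is a bilinear form of rank at most two in the other pair.

Fix one value of $(\mathbf a',\mathbf b')$ for which this form is nonzero. By (P3), $\Delta(\mathbf a_r,\mathbf b_r;\cdot,\cdot)$ is then nonzero for all but $2(I+J)$ indices $r$. Whenever it is nonzero, it vanishes for at most $2(I+J)$ indices $r'$. Thus $\Delta$ vanishes on a fraction at most $4(I+J)/N\le\zeta^2$ of the pairs $(r,r')\in\Lambda^2$. Call these pairs *bad*.

If $(r,r')$ is not bad, the restriction of $P$ to $E_{rr'}$ has dimension two, while $P'$ vanishes on $E_{rr'}$. Hence $\rho_r(P')\le\rho_r(P)-2$.

Let $\gamma_{r'}$ be the fraction of $r$ for which $(r,r')$ is bad. Any $I$ of the $T_r$ span $V$, so $\bar\rho(P)>0$. By averaging, some $r'$ satisfies

$$\rho_{r'}(P)/\bar\rho(P)+\gamma_{r'}/\zeta\le1+\zeta .$$

For this index $\gamma_{r'}\le2\zeta$, and (10) follows.

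If $\dim P=1$, fewer than $I$ indices have $\rho_r(P)=0$. Then $\bar\rho(P)\ge1-2/J\ge1/(1+\zeta)$. We make a last step with $\rho_{r'}(P)=1$, which satisfies the first inequality in (10).

Let $\tau$ be the number of steps needed to reach $P=0$. Summing (10) gives

$$u\le(1+\zeta)\sum_{k=0}^{\tau-1}\big(\bar\rho(P_0)-2(1-2\zeta)k\big).$$

Since $1/(1+\zeta)\ge1-2\zeta$, the stated inequality follows.

It remains to bound $\tau$. Every step shrinks $P$, so the chosen indices are distinct and $\tau\le I$. Let $k=\lceil t+\sqrt I\rceil$. If $k<I$, then

$$\omega=(I-t)(J-t)\ge(I-k)(J-k)+(k-t)^2\ge(I-k)(J-k)+k.$$

By (P2), any $k$ of the $T_r$ together with the $\mathbf m_r$, $r\in\Omega$, span $V$. Hence $\tau\le k$ in all cases. ∎

The two lemmas combine into the following bound. Its margin $\eta\sqrt u$ is what will make the threshold exact.

**Proposition III.5.** *For every $\beta\ge1$ there are $\eta\in(0,1]$ and $I_0\ge100$ with the following property. If $I_0\le I\le J\le\beta I$, $\omega\le n/2\le N$ and $u\ge1$, then*

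$$\bar\phi\le\frac y{n-\omega}\Big(q-\frac12-\eta\sqrt u\Big). \tag{11}$$

*Proof.* All $o(\cdot)$ terms refer to $I\to\infty$ and are uniform for fixed $\beta$. Put

$$\nu=n-\omega=y+u=t(I+J-t),\qquad\theta=u/\nu,\qquad\delta=1/(32\beta).$$

Since $\nu\ge n/2$, we have $t\ge I/4$. Also $\sqrt u\le\sqrt\beta\,I$.

*Case 1: $y\le\delta I^2/10$.* Let $m=\lfloor(1-\delta)t\rfloor$. For large $I$ we have $m\ge I/5$ and $I-m\ge\delta I$. Lemma III.3(2) applies and gives $\bar\phi\le(1+o(1))\,y/m$. Moreover,

$$\frac\nu m=(1+o(1))\,\frac{I+J-t}{1-\delta}\le I+J-\frac I4+2\delta(I+J)+o(I)\le q-\frac I8+o(I).$$

This proves (11) for $\eta\le1/(10\sqrt\beta)$ and large $I$.

In the other cases we prove

$$q-\bar\phi\ge\theta q+\tfrac12+\eta\sqrt u, \tag{12}$$

which implies (11) because $y/\nu=1-\theta$.

*Case 2: $u\le(I/40)^2$.* We have $u/\tau+\tau-1\ge2\sqrt u-1\ge\sqrt u$. Lemma III.4 gives $q-\bar\phi\ge(1-o(1))\sqrt u$. On the other hand, $\theta q\le4u/I\le\sqrt u/10$. Since $u\ge1$, (12) holds for $\eta\le3/10$ and large $I$.

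*Case 3: neither case applies.* Then $1/(1600\beta)\le\theta\le1-\delta/(10\beta)$. Let $\sigma=\min(\tau,t)$, so that $\sigma\le\tau\le(1+o(1))\sigma$. Since $\sigma\le t$ and $2t\le I+J$,

$$\frac u\sigma+\sigma=\theta(I+J-2t)\frac t\sigma+\frac{\theta t^2}\sigma+\sigma\ \ge\ \theta(I+J)+2t(\sqrt\theta-\theta).$$

Lemma III.4 now gives $q-\bar\phi\ge\theta q+\frac I2(\sqrt\theta-\theta)-o(I)$. The number $\sqrt\theta-\theta$ has a positive lower bound depending only on $\beta$. Hence (12) holds for small $\eta$ and large $I$. ∎

### C. Extension to $L$ taps

Rescaling the individual taps changes a filter but not its tangent space. We use this freedom to concentrate each filter on a single tap.

**Lemma III.6.** *Partition a set of $R_0<n$ source indices into $\Omega_0,\dots,\Omega_d$. Fix a nonempty subset $\Lambda$ of these indices, $g\ge1$ and $\lambda\ge0$. Suppose that, in the setting of Section III-B, $\bar\phi\le\lambda y$ for each $\Omega=\Omega_l$ and every subspace with $u\ge g$.*

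*Then, for $R_0$ generic filters, every subspace $U\subset V_L$ that contains them and has $\operatorname{rk}U\le n-g$ satisfies*

$$\bar\Phi\le\lambda\,(\dim U-R_0). \tag{13}$$

*Proof.* Write $\mathbf h_r=\sum_l\xi_{r,l}z^l\mathbf m_{r,l}$, with nonzero rank-one matrices $\mathbf m_{r,l}$ and arbitrary scalars $\xi_{r,l}$. Define $\Phi_r$ using the space $\bigoplus_lz^lT(\mathbf m_{r,l})$, also when some $\xi_{r,l}$ vanish.

For fixed $\dim U$, the conditions $\mathbf h_r\in U$ and $\operatorname{rk}U\le n-g$ are closed, and so is the failure of (13). Grassmannians are projective. Hence the parameters $(\mathbf m,\xi)$ that admit a violating $U$ form a closed set. It suffices to find one point outside it.

Take generic $\mathbf m_{r,l}$, and let $\xi_{r,l}=\mathbb 1_{r\in\Omega_l}$. The substitution $z\mapsto\gamma z$ preserves the lines $\mathbb C\mathbf h_r$, the spaces that define $\Phi_r$, and $\operatorname{rk}U$. If a violating $U$ exists, its limit for $\gamma\to0$ is therefore violating too.

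This limit is invariant under the substitution, so it has the form $\bigoplus_lz^lU_l$ with $U_l\subset V$. Each $U_l$ has codimension at least $g$ and contains $\mathbf m_{r,l}$ for $r\in\Omega_l$. Summing the one-tap bounds over $l$ gives (13), a contradiction. ∎

## IV. Identifiability from short records

### A. An explicit condition

The first part of Lemma III.3 already gives a condition for all ratios $J/I$.

**Proposition IV.1.** *Let $L\ge2$, $3\le I\le J$ and $1\le R<IJ$. Put $\kappa=(L-1)IJ/(IJ-R)$. Let $m$ be an integer with $1\le m\le\min(I,R)$ and $L(I-m)(J-m)\ge R$. If*

$$K>L(I+J-1)-1+\kappa+\frac{2R}m\,(L+\kappa), \tag{14}$$

*then (1) is generically unique.*

*Proof.* Partition the sources into $L$ sets of size at most $\lceil R/L\rceil\le(I-m)(J-m)$. Let $\Lambda$ consist of all sources. Averaging Lemma III.3(1) over $S$ gives $\bar\phi\le2y/m$. Lemma III.6 then gives $\sum_r\Phi_r\le2Ry_f/m$ for generic channels and all $U$ in (7).

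Since $R+g\le n$, we have $y_f\le f(L+\kappa)$ and $w_f\ge f(K-\kappa)$. Thus (14) implies (6). Together with Lemma II.3, this gives an admissible set.

Next, $K>\kappa\ge\mu_+$. Finally, $me<2Lm(I+J-m)\le2(nL-R)$, so

$$w\ge c(K-\kappa)>\frac{2R}m\,c(L+\kappa)\ge\frac{2R}m\,(nL-R)>Re.$$

Proposition III.2 applies. ∎

By (4), the choice $m=\max(1,\lfloor I/4\rfloor)\ge I/7$ is allowed whenever $R\ge n/2$. In that case $e+\kappa\le2R(e+d)/c$ and $L+\kappa\le2Ln/c$. The right side of (14) is then at most $30R(e+d)/c$, which is 30 times the necessary bound from Section II-A.

### B. The exact threshold

**Theorem IV.2.** *For every $\beta\ge1$ there is an $\varepsilon>0$, depending only on $\beta$, with the following property. Let $L\ge2$ and $3\le I\le J$, and assume one of*

- *(i) $R=IJ-1$;*
- *(ii) $J\le\beta I$ and $R\ge(1-\varepsilon)IJ-1$;*
- *(iii) $J\le\beta I$ and $K\ge L(I+J)/\varepsilon$.*

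*Then the convolutive CPD (1) is generically unique if and only if*

$$R\,\big(K+L(I+J)-2\big)<IJK.$$

*Proof.* The case $w<Re$ was settled in Section II-A. So let $w\ge Re$, which forces $c\ge1$.

Take $\eta$ and $I_0$ from Proposition III.5. If (ii) holds and $c\ge2$, then $\varepsilon n\ge1$ and $c\le2\varepsilon n$. Since $n\le\beta I^2$, we can choose $\varepsilon$ so that this implies

$$I\ge I_0\qquad\text{and}\qquad\sqrt c\le\eta I/40. \tag{15}$$

In Steps 1 and 2 we assume (i) or (ii). Then $R\ge3c$, and $K\ge R(e+d)/c\ge2dR/c\ge\mu_+$.

*Step 1: An admissible set.* We construct an admissible set defined by three requirements: the taps are nonzero, the channel is balanced, and $(\mathbf h_4,\dots,\mathbf h_R)$ lies in a suitable nonempty open set. Leaving the first three filters otherwise free will be needed in Step 2. For $c=1$, Lemma II.3 suffices. So assume (15).

Fix $1\le f<c$ and a set $S$ of $f$ indices. Let $\Lambda=\{4,\dots,R\}\setminus S$. Its size $N$ satisfies $R-N\le f+3\le4f$ and $N\ge n/2$. Partition $\{4,\dots,R\}$ into $L$ sets of size at most $\lceil(R-3)/L\rceil$. This size is at most $n/2$ and at most $R/L+1$.

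Put $G=\eta L\sqrt g$. Since $e/n<2L/I$, (15) gives

$$20\,ge<nG. \tag{16}$$

Apply Proposition III.5 and Lemma III.6 to $\mathbf h_4,\dots,\mathbf h_R$, and use $L(q-\frac12)\le e$. For generic such filters and every $U$ in (7), we obtain

$$\bar\Phi\le\frac{e-G}{nL-R-L}\,(y_f+3).$$

Since $c\le2fg$, we have $y_f+3\le\frac fc\big(nL-R+(d+6)g\big)$. Furthermore,

$$\frac{nL-R+(d+6)g}{nL-R-L}\le1+\frac{(2L+5)g}{L(n/2-1)}\le1+\frac{10g}n .$$

With (16), this yields $\bar\Phi\le\frac fc(e-G/2)$. For the indices $1,2,3$ we use $\Phi_r\le e$. Then

$$\begin{aligned}
fe+\sum_{r\notin S}\Phi_r&\le(R-N)e+N\bar\Phi\\
&\le\frac fcRe+\frac gc(R-N)e-\frac f{2c}NG\\
&\le\frac fc\Big(Re+4ge-\frac{nG}4\Big)<\frac fc\,(Re-ge)\le w_f .
\end{aligned}$$

This is (6). There are finitely many choices of $f$ and $S$, so we obtain an admissible set $\mathcal O$. If $w>Re$, Proposition III.2 gives generic uniqueness.

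*Step 2: Nonuniqueness when $w=Re$.* Place the independent rank-one matrices

$$\mathbf v_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad\mathbf v_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad\mathbf v_3=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad\mathbf v_4=\begin{bmatrix}2&6\\4&12\end{bmatrix}$$

in the upper left block of zero $I\times J$ matrices. Define $\mathbf h_1,\mathbf h_2,\mathbf h_3$ by (5), and take the other filters generic. By Lemma II.3 and Step 1, $\mathbf H\in\mathcal O$.

The upper left $2\times2$ minor of a tap of $\sum_{i\le3}\xi_i\mathbf h_i$ is

$$Q_0=\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3\qquad\text{or}\qquad Q_1=\xi_1\xi_2+2\xi_1\xi_3+4\xi_2\xi_3,$$

for $l<d$ and $l=d$ respectively. Both vanish at $(6,-2,3)$. Hence $\mathbf h_0=6\mathbf h_1-2\mathbf h_2+3\mathbf h_3$ lies in $\mathcal H$. Every output of $\mathbf H$ is therefore also an output of the inequivalent channel $[\mathbf h_0,\mathbf h_2,\dots,\mathbf h_R]$. We show that this ambiguity persists under perturbation.

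For each $r$, the other $R-1$ filters are independent modulo $T(\mathbf h_r)$. We first check this for the filters among $\mathbf h_1,\mathbf h_2,\mathbf h_3$.

- Let $r\le3$. The differentials of the minors at $\mathbf h_r$ vanish on $T(\mathbf h_r)$. The gradients of $Q_0$ and $Q_1$ at the $r$th unit vector are independent. Hence $T(\mathbf h_r)$ meets $\operatorname{span}(\mathbf h_1,\mathbf h_2,\mathbf h_3)$ only in $\mathbb C\mathbf h_r$.
- Let $r\ge4$. Since $I\ge3$, the upper left block injects into $V/T(\mathbf a\otimes\mathbf b)$ for generic $\mathbf a$ and $\mathbf b$. So the constant coefficients of $\mathbf h_1,\mathbf h_2,\mathbf h_3$ already give independence.

The remaining filters are generic in a cone that spans $V_L$. By (4), adding them preserves independence.

It follows that each $\mathbf h_r$ is an isolated point of $\mathbb P(\mathcal H\cap\operatorname{span}(\mathbf h_1,\dots,\mathbf h_R))$. Let $\mathbf s$ be generic. By Lemma III.1, $\mathbf H$ is isolated among the channels that produce $\mathbf H*\mathbf s$.

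Fix the scalings by normalizing one entry of each filter. The parameters near $(\mathbf H,\mathbf s)$ then form a complex manifold of dimension $R(e+K+d)=nK$. As the channel determines the sources, $(\mathbf H,\mathbf s)$ is isolated in its fiber. A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. Thus every output near $\mathbf H*\mathbf s$ has a decomposition near $(\mathbf H,\mathbf s)$.

In particular, all parameters close enough to the second decomposition, which uses $\mathbf h_0$, admit an inequivalent alternative. Uniqueness fails on a nonempty Euclidean open set, so it is not generic.

*Step 3: Case (iii).* If $w=Re$, then $cK=R(e+d)\le nL(I+J)$. Hence $c\le\varepsilon n$ and (ii) holds.

If $w>Re$, let $R'\ge R$ be the largest number of sources that satisfies (3). Then $R'<n$ and

$$(n-R'-1)K\le(R'+1)(e+d)\le nL(I+J).$$

So $R'$ satisfies (ii). Generic uniqueness holds for $R'$ by Step 1, and therefore for $R$. ∎

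### C. Comparison with the two-step condition

For $R<IJ$, the ratio between the bound (2) and the threshold (3) is

$$\frac{LIJ-R}{L(I+J)-2}\ \ge\ \frac I4 .$$

Table I lists values for $R=IJ-1$, where the theorem involves no unspecified constant.

| $L$ | 2 | 2 | 2 | 4 | 4 | 4 |
|---|---|---|---|---|---|---|
| $I=J$ | 4 | 8 | 16 | 4 | 8 | 16 |
| Exact minimal $K$, Theorem IV.2 | **211** | **1891** | **15811** | **451** | **3907** | **32131** |
| Lower bound (2) on the $K$ needed in [1] | 255 | 4095 | 65535 | 735 | 12159 | 196095 |

TABLE I. Record lengths for generic uniqueness with $R=IJ-1$.

For an example with fewer sources, take $I=J=16$, $L=3$ and $R=224$. Proposition IV.1 with $m=7$ gives generic uniqueness for $K\ge1325$. Condition (2) requires $K\ge3808$, and the parameter count requires $K\ge658$.

The comparison can also be made at a fixed record length. Let $J\le\beta I$ and $K=\lceil L(I+J)/\varepsilon\rceil$. The condition in [1] then covers $O(I+J)$ sources, for fixed $\beta$. Theorem IV.2 covers at least $\lfloor IJ/(1+\varepsilon)\rfloor$.

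## V. Conclusion

In the three regimes of Theorem IV.2, the convolutive CPD is generically unique exactly when the observations outnumber the unknowns. The block-Toeplitz factorization need not be identifiable on its own.

We have not optimized $\varepsilon$, and the value that follows from the proof is very small. The exact threshold outside these regimes is not determined here. We also do not know whether the decomposition can be computed efficiently near the threshold.
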